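\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\tpi}{\tilde{\pi}_{n,\alpha}}
\newcommand{\hpi}{\hat{\pi}_{n,\alpha}}
\newcommand{\Pn}{P^{(n)}_{\theta}}
\newcommand{\Pz}{P^{(n)}_{\theta_0}}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\setlist[enumerate]{label=(\roman*),leftmargin=*}

\begin{document}
\title[The Critical Order for R\'enyi Variational Posteriors]{PAC-Bayes Bounds on R\'enyi Variational Posteriors for Markov Models: The Critical Order for Gaussian Approximations}
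\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational Bayes is often run with a R\'enyi divergence of order $\beta\in(0,1)$ in place of the Kullback-Leibler divergence. We ask whether PAC-Bayes bounds for tempered posteriors in Markov models survive this change when the parameter need not be identifiable. For Gaussian approximations in dimension $d$ with $b$ independent blocks, fitted by global minimization up to a bounded error, there is a critical order $\beta_*=1-2/(d+b)$. Consider finite irreducible chains with a fixed transition graph, an analytic parametrization, and a compactly supported prior density bounded below near the truth. The approximation is consistent in every such model if and only if $\beta>\beta_*$. It then contracts at rate $(\log n)/n$ in squared Hellinger distance. Below $\beta_*$ it already fails for a queue with $d$ arrival streams. The positive half rests on an inequality for arbitrary target densities, obtained by showing that optimality forces Oberlin's curvature condition from harmonic analysis. The negative half follows from the affine isoperimetric inequality. A reweighted approximation satisfies the PAC-Bayes bound at every order.
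\end{abstract}
\maketitle

\section{Introduction}

This paper studies when PAC-Bayes bounds for Gaussian variational approximations remain valid after the Kullback-Leibler (KL) divergence in the variational problem is replaced by a R\'enyi divergence. Variational Bayes (VB) fits a tractable distribution to a posterior, and with the KL divergence the fit tends to be too narrow. R\'enyi divergences of order $\beta\in(0,1)$ reward wider fits and have been proposed as a remedy \cite{minka,liturner,hernandez}. A common choice is $\beta=1/2$, which amounts to minimizing the Hellinger distance.

For the KL divergence the frequentist theory is well developed. Prior mass conditions give risk bounds for tempered posteriors \cite{bpy} and for their variational approximations \cite{ar,ypb}, and testing conditions extend them to ordinary posteriors \cite{zg}. Banerjee, Rao and Honnappa \cite{brh} carried these bounds over to Markov models. Their loss compares the laws of the data under two parameter values, so their bound does not require identifiability. This matters, because hidden Markov models with spare states, low-rank kernels and neural autoregressions have whole varieties of equivalent parameters \cite{watanabe}. At the end of \cite{brh} they ask for such bounds for R\'enyi approximations.

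The usual argument cannot give them. A distribution that is close to the posterior in KL divergence puts little mass where the posterior has almost none. In contrast, mixing a distribution half and half with an arbitrary one raises its R\'enyi divergence of order $\beta<1$ by at most a constant. The value of the objective therefore does not control the risk. Existing results address other questions. Jaiswal, Rao and Honnappa \cite{jrh} prove consistency in regular parametric models, for orders above one and with the arguments of the divergence reversed. Margossian, Pillaud-Vivien and Saul \cite{mps} compare divergences on Gaussian targets, and \cite{jump} studies jumps of the optimal Gaussian fit. The consistency results of \cite{nwga} and the analysis of singular models in \cite{bpp} concern the KL divergence. We know of no earlier risk bound for R\'enyi approximations in non-identifiable models.

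We show that the answer depends on the order. For Gaussian approximations in $\R^d$ with $b$ independent blocks of coordinates, put
\begin{equation}\label{eq:crit}
\beta_*=1-\frac{2}{d+b}.
\end{equation}
This is $(d-1)/(d+1)$ for full covariance matrices and $(d-1)/d$ for diagonal ones. Our main result, Theorem~\ref{thm:iff}, concerns finite analytic Markov models with admissible (in particular, compactly supported) priors, and approximations that are globally optimal up to a bounded error. If $\beta>\beta_*$, the approximation contracts at rate $(\log n)/n$ in every such model, however singular. If $\beta\le\beta_*$, there is such a model in which nearly all of its mass stays a fixed distance from the true kernel. Thus the order $1/2$ is safe throughout this class only for $d\le2$ with full covariance, and only for $d=1$ with diagonal covariance. No order below one is safe in all dimensions.

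Section~\ref{sec:general} treats arbitrary dependent data. Proposition~\ref{prop:pac} shows that a reweighted version of the approximation satisfies a PAC-Bayes bound at every order. Theorem~\ref{thm:transfer}, the core of the paper, passes this bound back to the approximation itself when $\beta>\beta_*$, for polynomial losses and, under compact support, for analytic losses. It also gives a threshold for consistency in terms of the number of unidentified directions. The idea is that optimality prevents the reweighted measure from concentrating on any thin box. This is the curvature condition of Oberlin \cite{oberlin}; see also Gressman \cite{gressman}. The exponent $(d-1)/(d+1)$ for hypersurfaces, and the covering by Knapp boxes that produces it, are classical in that subject. The contribution here is the link with variational inference and the risk bounds that follow from it.

Section~\ref{sec:markov} applies these results to Markov chains and hidden Markov models with analytic losses. For Markov chains, recurrence enters through the number of visits to a small set, and stationarity is not needed. Section~\ref{sec:lower} proves failure at and below $\beta_*$ for birth-death chains. Section~\ref{sec:flows} shows that polynomial flows lower the threshold for polynomial losses. Proofs are in the appendices.

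\subsection{Notations and Definitions}

The data $X^n=(X_0,\dots,X_n)$ have law $\Pz$, and the model consists of laws $\Pn$ with densities $p^{(n)}_\theta$, $\theta\in\R^d$. Expectations $\E$ and probabilities $P$ refer to the data. Put $r_n(\theta,\theta_0)=\log\big(p^{(n)}_{\theta_0}(X^n)/p^{(n)}_\theta(X^n)\big)$. The prior $\pi$ has a Lebesgue density, and we use one symbol for a distribution on $\R^d$ and its density. For $\alpha\in(0,1]$ the tempered posterior is
\[
\pi_{n,\alpha}(\theta)\propto e^{-\alpha r_n(\theta,\theta_0)}\pi(\theta).
\]
We call $\pi$ \emph{admissible} if it has compact support and is bounded below by a positive constant near $\theta_0$.

We write $\KL$ for the KL divergence, $H^2(\rho,\mu)=\int(\sqrt\rho-\sqrt\mu)^2$ for the squared Hellinger distance, and
\[
D_\beta(\rho,\mu)=\frac{1}{\beta-1}\log\int\rho^\beta\mu^{1-\beta},\qquad 0<\beta<1,
\]
for the R\'enyi divergence. Recall that $D_\beta\le\KL$. The standard Gaussian density is $\phi$, and $|K|$ is the volume of a set $K$. The letters $c,C$ denote positive constants that may change from line to line.

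Split the $d$ coordinates into $b$ blocks of sizes $d_1,\dots,d_b\ge1$. Let $\F_b$ be the family of nondegenerate Gaussian distributions under which the blocks are independent. Its members are $N(m,A^2)$ with $A$ symmetric, positive definite and block diagonal.

\begin{defn}[R\'enyi approximation]\label{def:approx}
Let $\mu$ be a probability density and $\F$ a family of positive densities. An approximation of order $\beta$ is any $\tilde\mu\in\F$ with
\[
D_\beta(\tilde\mu,\mu)\le\inf_{\rho\in\F}D_\beta(\rho,\mu)+1 .
\]
Its reweighted version is the probability density $\hat\mu\propto\tilde\mu^\beta\mu^{1-\beta}$.
\end{defn}

Exact minimizers are included. The density $\hat\mu$ is the tilted distribution used in the algorithms of \cite{minka,liturner}. For $\mu=\pi_{n,\alpha}$ we write $\tpi$ and $\hpi$, with $\tpi$ chosen measurably in the data. Unless stated otherwise, $\F=\F_b$.

\begin{defn}[Dimension]
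A set has dimension at most $k$ if it is covered by countably many images of $[0,1]^k$ under $C^2$ maps. For $0\le k\le d-1$ put
\[
\beta_k=1-\frac{2}{k+1+\min(b,k+1)} .
\]
\end{defn}

The numbers $\beta_k$ increase from $\beta_0=0$ to $\beta_{d-1}=\beta_*$.

\subsubsection{Markov chains}

A Markov model is given by transition densities $p_\theta(y|x)$ on a standard Borel space $S$. The initial distribution is arbitrary and does not depend on $\theta$. We write $P^t_{\theta_0}(x,\cdot)$ for the true $t$-step kernel. Given a probability measure $\nu$ on $S$, the loss is
\begin{equation}\label{eq:loss}
L(\theta)=\int H^2\big(p_\theta(\cdot|x),p_{\theta_0}(\cdot|x)\big)\,\nu(dx).
\end{equation}

\begin{defn}[Finite analytic Markov model]
A Markov model is finite analytic if $S$ is finite, each $p_\theta(y|x)$ is a real analytic function of $\theta\in\R^d$ that is either identically zero or everywhere positive, and the chain is irreducible. In such a model we take $\nu$ uniform.
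\end{defn}

\section{A Concentration Bound for R\'enyi Approximations}\label{sec:general}

We begin with the reweighted approximation. The following bound is a small variation on the argument of \cite{ar,brh}.

\begin{proposition}\label{prop:pac}
Let $\F$ be any family of positive densities, $\alpha\in(0,1]$ and $\beta\in(0,1)$. Let $\ell_n(\theta)$ be a measurable function of $\theta$ and the data, bounded below in $\theta$ for each sample, such that
\begin{equation}\label{eq:exp}
\E\exp\big(\ell_n(\theta)-\alpha r_n(\theta,\theta_0)\big)\le1\quad\text{for $\pi$-almost every }\theta .
\end{equation}
Let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, for all $\rho\in\F$ and all densities $\sigma$ for which the terms are finite,
\begin{equation}\label{eq:pac}
\int\ell_n\,d\hpi\le\alpha\int r_n(\theta,\theta_0)\,\sigma(d\theta)+\KL(\sigma,\pi)+\frac{\beta}{1-\beta}\KL(\sigma,\rho)+1+\log\frac1\epsilon .
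\end{equation}
For nonrandom $\sigma$ and $\rho\in\F$,
\begin{equation}\label{eq:pacmean}
\E\int\ell_n\,d\hpi\le\alpha\int\KL(\Pz,\Pn)\,\sigma(d\theta)+\KL(\sigma,\pi)+\frac{\beta}{1-\beta}\KL(\sigma,\rho)+1 .
\end{equation}
\end{proposition}

For $\alpha<1$, condition \eqref{eq:exp} holds with $\ell_n=(1-\alpha)D_\alpha(\Pn,\Pz)$ whenever this is finite. Taking $\sigma=\rho$ then gives the bound known for KL-VB, up to the additive constant $1$.

The distribution that the method returns, however, is $\tpi$. The next theorem compares the two. It is deterministic, and it assumes no smoothness or shape of the target.

\begin{theorem}\label{thm:transfer}
Let $\mu$ be a probability density on $\R^d$ and $\tilde\mu\in\F_b$ an approximation of order $\beta\in(0,1)$. For a function $L\ge0$ let $\med L$ be its smallest median under $\hat\mu$. The constants below do not depend on $\mu$ or $\tilde\mu$.
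\begin{enumerate}
\item For every $\beta$ there is $C=C(d,\beta)$ such that, for every $\theta_0\in\R^d$,
\[
\int|\theta-\theta_0|^2\,\tilde\mu(d\theta)\le C\med|\theta-\theta_0|^2 .
\]
\item Let $\beta>\beta_*$. There is $C=C(d,\beta,q)$ such that, for every polynomial $L\ge0$ of degree at most $q$,
\[
\int L\,d\tilde\mu\le C\med L .
\]
\item Let $\beta>\beta_*$, let $L\ge0$ be real analytic on $\R^d$, and let $K$ be compact. For every $\eta>0$ there is $M<\infty$ such that, whenever $\mu(K)=1$,
\[
\tilde\mu\big(L>M\med L\big)\le\eta .
\]
\item Let $L\ge0$ be real analytic on $\R^d$ and let $K$ be compact. Suppose that $K\cap\{L=0\}$ has dimension at most $k\le d-1$, and that $\beta>\beta_k$. For all $\delta,\eta>0$ there is $t>0$ such that $\mu(K)=1$ and $\med L\le t$ imply $\tilde\mu(L>\delta)\le\eta$.
\end{enumerate}
\end{theorem}

Here is where \eqref{eq:crit} comes from. Change coordinates so that $\tilde\mu=\phi$. A box aligned with the blocks has $\hat\mu$-mass at most $C\cdot(\text{volume})^\beta$, since otherwise a Gaussian fitted to the box would beat $\tilde\mu$. A piece of hypersurface can be covered by such boxes with one side of length $h^2$ in each block and all other sides of length $h$. Each has volume $h^{d+b}$, and their total volume is $O(h^2)$. Their total mass is therefore $O(h^{2-(1-\beta)(d+b)})$, and this exponent is positive exactly when $\beta>\beta_*$. In that case $\hat\mu$ cannot hide near the zeros of a loss that is large on the rest of the Gaussian.

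Combining the two results gives the analogue of \cite[Theorem 2.1]{brh}, under the same three conditions and an assumption on the form of the loss.

\begin{corollary}\label{cor:pac}
Let $\alpha\in(0,1)$ and $\beta\in(\beta_*,1)$. Suppose there are a polynomial $L_n\ge0$ of degree at most $q$, a number $a_n\in(0,\infty]$ and a constant $c_0$ with
\[
\min(L_n(\theta),a_n)\le D_\alpha(\Pn,\Pz)\le c_0\min(L_n(\theta),a_n)\quad\text{for all }\theta .
\]
Suppose that $\epsilon_n>0$ and $\rho_n\in\F_b$ satisfy
\begin{enumerate}
\item $\int\KL(\Pz,\Pn)\,\rho_n(d\theta)\le n\epsilon_n$,
\item $\int\Var\big(r_n(\theta,\theta_0)\big)\rho_n(d\theta)\le n\epsilon_n$,
\item $\KL(\rho_n,\pi)\le n\epsilon_n$.
\end{enumerate}
Then, with $C=C(d,\beta,q,c_0)$ and for all $\epsilon,\eta\in(0,1)$,
\[
P\left[\int D_\alpha(\Pn,\Pz)\,\tpi(d\theta)\le C\,\frac{(\alpha+1)n\epsilon_n+\alpha\sqrt{n\epsilon_n/\eta}+1-\log\epsilon}{1-\alpha}\right]\ge1-\epsilon-\eta .
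\]
\end{corollary}

The prior need not have compact support here. Also, in Proposition~\ref{prop:pac} and Corollary~\ref{cor:pac} the symbol $\theta_0$ only labels the law of the data, so both allow misspecified models.

The constants in parts (ii)--(iv) of Theorem~\ref{thm:transfer} come from compactness. For quadratic losses and exact minimizers there is an explicit constant that does not involve $d$.

\begin{proposition}\label{prop:quad}
Let $\tilde\mu$ minimize $D_\beta(\cdot,\mu)$ exactly over $\F_b$, and let $L\ge0$ be a polynomial of degree at most two. If $L$ is a sum of functions of single blocks, then $\int L\,d\tilde\mu=\int L\,d\hat\mu$ for every $\beta\in(0,1)$. For general $L$ and $\beta>1-1/b$,
\[
\int L\,d\tilde\mu\le\frac{\beta}{1-b(1-\beta)}\int L\,d\hat\mu .
\]
\end{proposition}

\section{Analytic Markov Data-Generating Models}\label{sec:markov}

We now specialize to Markov chains.

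\begin{assumption}\label{ass:markov}
The prior is admissible, and the following conditions hold.
\begin{enumerate}
\item There are an integer $\tau\ge1$, a constant $c_1>0$, a measurable set $B\subset S$ and a probability measure $\nu$ with $\sum_{t=0}^{\tau-1}P^t_{\theta_0}(x,\cdot)\ge c_1\nu$ for all $x\in B$.
\item The loss \eqref{eq:loss} for this $\nu$ is real analytic on $\R^d$.
\item For some $a\ge1$ and $C<\infty$, we have $\KL(\Pz,\Pn)\le Cn^a|\theta-\theta_0|$ for all $n\ge1$ and all $\theta$ in a fixed neighborhood of $\theta_0$.
\end{enumerate}
\end{assumption}

Let $N_n$ be the number of times $t\in\{0,\dots,n-\tau\}$ with $X_t\in B$. If the chain is positive Harris recurrent, then $N_n/n$ converges almost surely to the invariant probability of $B$, however slowly the chain mixes.

\begin{theorem}\label{thm:markov}
Suppose that Assumption~\ref{ass:markov} holds and $\alpha,\beta\in(0,1)$.
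\begin{enumerate}
\item If $\beta>\beta_*$, then for every $\eta>0$ there is $M<\infty$ such that
\[
\E\,\tpi\big(N_nL(\theta)>M\log n\big)\le\eta\quad\text{for all }n\ge2 .
\]
\item Suppose the zeros of $L$ in the support of $\pi$ form a set of dimension at most $k\le d-1$. If $\beta>\beta_k$ and $N_n/\log n\to\infty$ in probability, then $\E\,\tpi(L>\delta)\to0$ for every $\delta>0$.
\item If $L(\theta)\ge c|\theta-\theta_0|^2$ on the support of $\pi$, then for every $\beta$
\[
\E\Big[N_n\int|\theta-\theta_0|^2\,\tpi(d\theta)\Big]=O(\log n).
\]
\end{enumerate}
\end{theorem}

Part (iii) covers regular identifiable models, where every order works. Part (ii) with $k=0$ shows that a finite ambiguity in the parameter does not harm consistency either. The order becomes relevant for consistency when there is a continuum of equivalent parameters.

On a finite state space the assumption is automatic, and the ordinary posterior can be included.

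\begin{proposition}\label{prop:finite}
A finite analytic Markov model with $s$ states and an admissible prior satisfies Assumption~\ref{ass:markov} with $\tau=s$ and $B=S$, so that $N_n=n-s+1$ for $n\ge s$. The conclusions of Theorem~\ref{thm:markov} then hold for $\alpha=1$ as well. Moreover, for each $\alpha\in(0,1)$ there are $c,C>0$ with
\begin{equation}\label{eq:twosided}
c\,nL(\theta)\le D_\alpha(\Pn,\Pz)\le C\,nL(\theta)\quad\text{for all $\theta$ and all }n\ge2s .
\end{equation}
\end{proposition}

\begin{example}
Let $p_\theta(y|x)\propto\exp f_{xy}(\theta)$ on the edges of a finite strongly connected graph, with polynomials $f_{xy}$. Low-rank logits $f_{xy}=\langle u_x,v_y\rangle$ are a special case. Center the logits in each row, and let $L'(\theta)$ be their squared Euclidean distance from the centered logits at $\theta_0$. The map from centered logits to kernels is a diffeomorphism, so $L$ is comparable to $\min(L',1)$. By \eqref{eq:twosided}, Corollary~\ref{cor:pac} applies. Since $|r_n(\theta,\theta_0)|\le Cn\sqrt{L'(\theta)}$, a Gaussian prior and $\rho_n=N(\theta_0,n^{-2}I)$ give $n\epsilon_n=O(\log n)$.
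\end{example}

\begin{example}
Let $X_t=f_\theta(X_{t-1})+W_t$ with independent standard Gaussian $W_t$, $\E X_0^2<\infty$ and $f_\theta(x)=\sum_iu_i\tanh(v_ix+w_i)$, where $\theta$ lists all the weights. Since $f_{\theta_0}$ is bounded, we may take $B=\R$, $\tau=2$ and $\nu$ uniform on $[-1,1]$. The loss $L=\int\big(2-2e^{-(f_\theta-f_{\theta_0})^2/8}\big)d\nu$ is analytic, and the KL divergence is $O(n|\theta-\theta_0|^2)$ near $\theta_0$. For an admissible prior, $\alpha<1$ and $\beta>\beta_*$, Theorem~\ref{thm:markov} gives the rate $(\log n)/n$, even if the network has more units than it needs.
\end{example}

The observations themselves need not be Markov.

\begin{proposition}\label{prop:hmm}
Let $\Pn$ be the law of the output of a stationary hidden Markov model with finitely many hidden states and output symbols. Suppose that all transition and emission probabilities are positive real analytic functions on $\R^d$. Fix a word length, and let $L(\theta)=\sum_w(P_\theta(w)-P_{\theta_0}(w))^2$, summed over the output words of that length. If $\pi$ is admissible, $\alpha\in(0,1)$ and $\beta\in(\beta_*,1)$, then for every $\eta>0$ there is $M$ with $\E\,\tpi\big(L>M(\log n)/n\big)\le\eta$ for all $n\ge2$.
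\end{proposition}

\section{Orders at or Below the Critical Value}\label{sec:lower}

Consider the birth-death chain on $\{1,\dots,s\}$, $s\ge2$, which moves from $x$ to $\min(x+1,s)$ with probability $g(\Lambda(\theta))$ and to $\max(x-1,1)$ otherwise. Here
\[
\Lambda(\theta)=e^{\theta_1}+\dots+e^{\theta_d},
\]
and $g:(0,\infty)\to(0,1)$ is analytic. This is a finite analytic Markov model, and the chain is uniformly ergodic. For $g(u)=u/(u+3d)$ it is the uniformized chain of a finite-capacity queue with service rate $3d$, fed by $d$ Poisson streams with log-rates $\theta_i$. The data identify only the total arrival rate.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\alpha\in(0,1]$. Let $\pi$ be uniform on $Q=[0,\log2]^d$, and let $\theta_0$ be an interior point of $Q$.
\begin{enumerate}
\item Let $0<\beta<\beta_*$ and $g(u)=u/(u+3d)$. There is $c>0$ such that, almost surely for all large $n$, every eigenvalue of the covariance matrix of $\tpi$ is at least $c$.
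\item Let $0<\beta\le\beta_*$ and $g(u)=\frac14+\frac18\sin(2\pi Mu)$, where $M$ is a large enough integer depending on $d$ and $\beta$. There is $c>0$ such that, for all $n$ and all data, the largest eigenvalue of that matrix is at least $c$.
\end{enumerate}
In both cases, for every $\eta>0$ there is $\delta>0$ such that $\tpi(L\le\delta)\le\eta$ almost surely for all large $n$.
\end{theorem}

For $\alpha<1$ it follows from \eqref{eq:twosided} that the R\'enyi risk of $\tpi$ is of order $n$ in these models. By \eqref{eq:pacmean}, the expected risk of $\hpi$ is $O(\log n)$. Putting the two halves together gives the main result.

\begin{theorem}\label{thm:iff}
Fix $d\ge1$, a partition of the coordinates into $b$ blocks, $\alpha\in(0,1]$ and $\beta\in(0,1)$. The following statements are equivalent.
\begin{enumerate}
\item $\beta>1-2/(d+b)$.
\item For every finite analytic Markov model, true parameter, admissible prior and $\eta>0$, there is $M$ with $\E\,\tpi\big(L>M(\log n)/n\big)\le\eta$ for all $n\ge2$.
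\item For every finite analytic Markov model, true parameter, admissible prior and $\delta>0$, we have $\E\,\tpi(L>\delta)\to0$.
\end{enumerate}
This holds however $\tpi$ is selected in Definition~\ref{def:approx}.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:finite} shows that (i) implies (ii); the finitely many $n<2s$ are covered by enlarging $M$, since $L\le2$. Clearly (ii) implies (iii). If (i) fails, then $d\ge2$, and Theorem~\ref{thm:lower}(ii) contradicts (iii).
\end{proof}

Analyticity cannot be weakened to smoothness, even in one dimension.

\begin{proposition}\label{prop:smooth}
Let $d=1$, and let the birth probability in the chain above be the $C^\infty$ function equal to $\frac14$ for $\theta\le0$ and to $\frac14+\frac18e^{-1/\theta}$ for $\theta>0$. Let $\theta_0=-1/2$ and let $\pi$ be uniform on $[-1,1]$. Then $\liminf_n\E\,\tpi(\theta>1)>0$ for all $\alpha\in(0,1]$ and $\beta\in(0,1)$.
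\end{proposition}

\section{Richer Variational Families}\label{sec:flows}

Reweighting is one way to recover the bound below $\beta_*$. Another is to use a family that can bend. Fix an integer $j\ge1$ and give the variable $z_i$ the weight $j^{i-1}$. Let $\mathcal T_j$ be the set of maps
\[
T(z)_i=s_iz_i+R_i(z_1,\dots,z_{i-1}),\qquad i=1,\dots,d,
\]
where $s_i>0$ and $R_i$ is a polynomial of weighted degree at most $j^{i-1}$. Let $\F^{(j)}$ be the family of laws of $T(Z)$, with $T\in\mathcal T_j$ and $Z\sim\phi$. This is a finite-dimensional family of triangular flows, and $\F^{(1)}$ is the family of all nondegenerate Gaussians.

\begin{theorem}\label{thm:flow}
For the family $\F^{(j)}$, the conclusions of Theorem~\ref{thm:transfer}(ii) and Corollary~\ref{cor:pac} hold whenever
\[
\frac{d-1}{d+j}<\beta<1,
\]
with constants that also depend on $j$.
\end{theorem}

So for each order $\beta\in(0,1)$ a single finite-dimensional family serves for polynomial losses of all degrees. For $\beta=1/2$ any $j\ge d-1$ will do. We do not claim that this threshold is sharp for $j\ge2$.

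\section{Conclusion}

For Gaussian families and finite analytic Markov models, we have found exactly the orders at which R\'enyi approximations keep the guarantees of KL-VB without identifiability. The critical order is set by the geometry of the variational family, and fast mixing of the chain does not prevent the failure below it. Reweighting restores the PAC-Bayes bound at every order.

Several questions remain. Our argument uses global optimality, so it says nothing about local minima found by gradient methods. The constants in Theorem~\ref{thm:transfer}(ii)--(iv) are not explicit, and their growth in $d$ and as $\beta\downarrow\beta_*$ would matter in large models. We have not treated unrestricted product families, analytic losses under priors with unbounded support, or the exact threshold for flows.

\appendix

\section{Consequences of Optimality}

Let $\Xi$ be the set of probability measures $\xi$ on $\R^d$ such that
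\begin{equation}\label{eq:Xi}
\int(\rho/\phi)^\beta\,d\xi\le e\quad\text{for every }\rho\in\F_b .
\end{equation}
Call a vector \emph{adapted} if its nonzero coordinates lie in a single block.

\begin{lemma}\label{lem:box}
Let $\tilde\mu=N(m,A^2)$ be an approximation of order $\beta$, and let $\xi$ be the law of $z=A^{-1}(\theta-m)$ under $\hat\mu$. Then $\xi\in\Xi$. The set $\Xi$ is weakly compact. For every $\xi\in\Xi$, adapted orthonormal vectors $v_1,\dots,v_l$ and bounded intervals $I_1,\dots,I_l$ of positive length,
\begin{equation}\label{eq:box}
\xi\{z:\langle v_i,z\rangle\in I_i\text{ for all }i\le l\}\le e^{1+d/8}\prod_{i\le l}|I_i|^\beta .
\end{equation}
\end{lemma}

\begin{proof}
By Definition~\ref{def:approx}, $\int\rho^\beta\mu^{1-\beta}\le e^{1-\beta}\int\tilde\mu^\beta\mu^{1-\beta}$ for all $\rho\in\F_b$. Hence $\int(\rho/\tilde\mu)^\beta d\hat\mu\le e$. The change of variables $\theta=m+Az$ preserves density ratios and maps $\F_b$ onto itself, which gives \eqref{eq:Xi}.

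Taking $\rho=N(0,2I)$ in \eqref{eq:Xi} gives
\begin{equation}\label{eq:tail}
\int e^{\beta|z|^2/4}\,\xi(dz)\le e\,2^{d\beta/2},
\end{equation}
so $\Xi$ is tight. It is closed because the integrands in \eqref{eq:Xi} are continuous and nonnegative.

Let $c_i$ be the midpoint of $I_i$. Let $\rho$ be the Gaussian with mean $\sum_ic_iv_i$ and covariance $I+\sum_i(|I_i|^2-1)v_iv_i^\top$. This matrix is block diagonal, so $\rho\in\F_b$. With $t_i=\langle v_i,z\rangle$,
\[
\frac{\rho(z)}{\phi(z)}=\prod_{i\le l}\frac1{|I_i|}\exp\Big(\frac{t_i^2}{2}-\frac{(t_i-c_i)^2}{2|I_i|^2}\Big).
\]
On the set in \eqref{eq:box} this is at least $e^{-l/8}\prod_i|I_i|^{-1}$. Now apply \eqref{eq:Xi}.
\end{proof}

Fix $R_0=R_0(d,\beta)$ such that $\xi(|z|>R_0)\le1/4$ whenever \eqref{eq:tail} holds.

\begin{lemma}\label{lem:null}
Let $\beta>\beta_k$. Let $V$ be the span of $k+1$ adapted orthonormal vectors, $\Pi_V$ the orthogonal projection onto $V$, and $Z\subset V$ a set of dimension at most $k$. Then $\xi\{z:\Pi_Vz\in Z\}=0$ for all $\xi\in\Xi$.
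\end{lemma}

\begin{proof}
We may assume that $Z=\psi([0,1]^k)$ for a $C^2$ map $\psi$ into $V$. Put $b'=\min(b,k+1)$. Let $1/h$ be an integer, and split $[0,1]^k$ into $h^{-k}$ cubes of side $h$. By Taylor's theorem, the image of one cube lies in a ball of radius $Ch$ and within distance $Ch^2$ of an affine hyperplane of $V$. Let $v$ be a unit normal to that hyperplane.

The space $V$ is the direct sum of its intersections with the blocks, and at most $b'$ of these are nonzero. Hence $V$ has an adapted orthonormal basis whose first $b'$ vectors span a space containing $v$. Tile $V$ by boxes with side $h^2$ along these $b'$ vectors and side $h$ along the others. Each box has volume $h^{k+1+b'}$, and $\langle v,\cdot\rangle$ varies by at most $Ch^2$ on it.

The boxes that meet the image of our cube therefore lie in the intersection of a ball of radius $Ch$ with a slab of width $Ch^2$. That region has volume at most $Ch^{k+2}$, so there are at most $Ch^{1-b'}$ such boxes. Summing \eqref{eq:box} over boxes and cubes gives
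\[
\xi\{\Pi_Vz\in Z\}\le Ch^{-k}h^{1-b'}h^{\beta(k+1+b')}=Ch^{2-(1-\beta)(k+1+b')} .
\]
The exponent is positive because $\beta>\beta_k$. Let $h\to0$.
\end{proof}

We use the following standard fact. If $G$ is real analytic and not identically zero on a connected open subset of $\R^l$, then its zero set has dimension at most $l-1$. Indeed, at each zero some derivative of $G$ is nonzero. By considering one of least order, we find a multi-index $\gamma$ with $\partial^\gamma G=0$ and $\nabla\partial^\gamma G\ne0$ at that point. For each $\gamma$ these conditions define a smooth hypersurface.

\begin{lemma}\label{lem:small}
Let $\beta>\beta_*$ and $R\ge R_0$. Let $G$ be real analytic and not identically zero on a connected neighborhood of the ball $\{|z|\le R\}$. Suppose that measurable functions $G_i$ converge to $G$ uniformly on that ball, that $t_i\to0$, and that $\xi_i\in\Xi$. Then $\xi_i(|G_i|\le t_i)<1/2$ for all large $i$.
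\end{lemma}

\begin{proof}
Otherwise pass to a subsequence along which the inequality fails and $\xi_i\to\xi\in\Xi$. For each $\delta>0$, the compact set $\{|z|\le R,\ |G|\le\delta\}$ has $\xi_i$-mass at least $1/4$ for large $i$. Hence it has $\xi$-mass at least $1/4$. Letting $\delta\downarrow0$ shows that $\xi$ charges the zero set of $G$. This contradicts Lemma~\ref{lem:null} with $V=\R^d$.
\end{proof}

\section{Two Lemmas from Analysis and Geometry}

The first lemma says that the rescalings of an analytic function are compact in the same way as polynomials of bounded degree. The use of a finitely generated ideal for this purpose goes back to Bautin; see \cite{fy}. We need only the fact that the ring of germs of holomorphic functions at a point is Noetherian \cite[Section 6.3]{hormander}.

\begin{lemma}\label{lem:analytic}
Let $L$ be real analytic on $\R^d$ and not identically zero, and let $R>0$. Let $(m_i,A_i)$ be a bounded sequence with each $A_i$ invertible. Along a subsequence there are $c_i>0$ such that $L(m_i+A_iz)/c_i$ converges uniformly on $\{|z|\le R\}$. The limit is real analytic and not identically zero on a connected neighborhood of this ball.
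\end{lemma}

\begin{proof}
Write $u=(m,A)$ and $F(u,z)=L(m+Az)$. We may assume that $u_i\to u_\infty$. The function $F$ extends to a bounded holomorphic function on $U\times\Omega$, where $U$ is a complex neighborhood of $u_\infty$ and $\Omega$ is a bounded convex complex neighborhood of the ball. Discard the $u_i$ outside $U$. Let $\mathcal H$ be the Hilbert space of square integrable holomorphic functions on $\Omega$. Put $c_i=\|F(u_i,\cdot)\|_{\mathcal H}$, which is positive because $A_i$ is invertible.

For $g\in\mathcal H$, the function $f_g(u)=\langle F(u,\cdot),g\rangle_{\mathcal H}$ is holomorphic on $U$. The germs of these functions at $u_\infty$ generate an ideal. By the Noetherian property, finitely many of them, $f_{g_1},\dots,f_{g_N}$, already generate it. Put $a_i=\max_{l\le N}|f_{g_l}(u_i)|$. For each $g$ there is then a constant $C_g$ with $|f_g(u_i)|\le C_ga_i$ for all large $i$.

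Suppose that $a_i/c_i\to0$, and put $a_i'=\max(a_i,c_i/i)$. The sequence $F(u_i,\cdot)/a_i'$ is weakly bounded, hence bounded by the uniform boundedness principle. But its norm $c_i/a_i'$ tends to infinity, a contradiction.

So $a_i/c_i$ is bounded away from zero along a subsequence. Along a further subsequence the unit vectors $F(u_i,\cdot)/c_i$ converge weakly to some $G$, and $\max_l|\langle G,g_l\rangle_{\mathcal H}|>0$. Thus $G\neq0$. Weak convergence in $\mathcal H$ implies locally uniform convergence on $\Omega$, by Montel's theorem. A nonzero holomorphic function on $\Omega$ cannot vanish identically on the convex open set $\Omega\cap\R^d$.
\end{proof}

The second lemma uses the affine isoperimetric inequality \cite[Section 10.5]{schneider}. For a convex body $K\subset\R^l$, $l\ge2$, with almost everywhere defined Gauss curvature $\kappa_K$, it states that
\begin{equation}\label{eq:affiso}
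\int_{\partial K}\kappa_K^{1/(l+1)}\,d\mathrm{area}\le C_l|K|^{(l-1)/(l+1)} .
\end{equation}

\begin{lemma}\label{lem:shell}
Let $d\ge2$ and $K=K_1\times\dots\times K_b\subset Q$, with each $K_i\subset\R^{d_i}$ compact and convex. For every measurable $w:\R\to[0,\infty)$,
\[
\int_Kw(\Lambda(\theta))\,d\theta\le C_d|K|^{\beta_*}\int w(u)\,du .
\]
\end{lemma}

\begin{proof}
We may assume that $|K|>0$. Fix a block of size $l=d_i$, and put $F(x)=e^{x_1}+\dots+e^{x_l}$ on $[0,\log2]^l$. We claim that
\begin{equation}\label{eq:oneblock}
\int_{K_i}w(F(x))\,dx\le C|K_i|^{(l-1)/(l+1)}\int w(u)\,du .
\end{equation}
For $l=1$ this follows from $F'\ge1$. For $l\ge2$ we have $\nabla^2F\succeq I$ and $1\le|\nabla F|\le2\sqrt l$. So the principal curvatures of the level sets of $F$ are at least $1/(2\sqrt l)$. If $\{F=u\}$ meets the interior of $K_i$, that part of it lies on the boundary of the convex body $K_i\cap\{F\le u\}$. By \eqref{eq:affiso} its area is at most $C|K_i|^{(l-1)/(l+1)}$. The coarea formula on the interior of $K_i$ gives \eqref{eq:oneblock}.

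Put $y_i=|K_i|^{2/(d_i+1)}$. Fixing the other blocks only translates $w$. So \eqref{eq:oneblock} and Fubini's theorem bound the integral over $K$ by $C(|K|/y_i)\int w$, for every $i$. Finally,
\[
|K|=\prod_iy_i^{(d_i+1)/2}\le(\max_iy_i)^{(d+b)/2},
\]
so that $|K|/\max_iy_i\le|K|^{\beta_*}$.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{prop:pac}}

Write $\mu=\pi_{n,\alpha}$ and $Z_n=\int e^{-\alpha r_n}d\pi$. H\"older's inequality gives
\[
\int e^{(1-\beta)\ell_n}\tilde\mu^\beta\mu^{1-\beta}\le\Big(\int e^{\ell_n}d\mu\Big)^{1-\beta}.
\]
Divide by $\int\tilde\mu^\beta\mu^{1-\beta}$ and apply Jensen's inequality under $\hat\mu$ to obtain
\[
\int\ell_n\,d\hat\mu\le D_\beta(\tilde\mu,\mu)+\log Y_n-\log Z_n,\qquad Y_n=\int e^{\ell_n-\alpha r_n}\,d\pi .
\]
Jensen's inequality under $\sigma$ gives $\log\int\rho^\beta\mu^{1-\beta}\ge-\beta\KL(\sigma,\rho)-(1-\beta)\KL(\sigma,\mu)$. Also $\KL(\sigma,\mu)=\alpha\int r_n\,d\sigma+\KL(\sigma,\pi)+\log Z_n$. Since $D_\beta(\tilde\mu,\mu)\le D_\beta(\rho,\mu)+1$, we get
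\[
\int\ell_n\,d\hat\mu\le\alpha\int r_n\,d\sigma+\KL(\sigma,\pi)+\frac{\beta}{1-\beta}\KL(\sigma,\rho)+1+\log Y_n .
\]
By \eqref{eq:exp}, $\E Y_n\le1$. Markov's inequality gives \eqref{eq:pac}, and $\E\log Y_n\le0$ gives \eqref{eq:pacmean}. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}

Write $\tilde\mu=N(m,A^2)$, and let $\xi\in\Xi$ be as in Lemma~\ref{lem:box}.

\emph{Part (i).} Let $t^2=\med|\theta-\theta_0|^2$, so that $\xi\{|m+Az-\theta_0|\le t\}\ge1/2$. Choose an adapted unit eigenvector $v$ for the largest eigenvalue $\|A\|$ of $A$. On this event, $\langle v,z\rangle$ lies in an interval of length $2t/\|A\|$. By \eqref{eq:box}, $1/2\le C(2t/\|A\|)^\beta$, so $\|A\|\le Ct$. The event also contains a point with $|z|\le R_0$, so $|m-\theta_0|\le t+R_0\|A\|\le Ct$. Hence $\int|\theta-\theta_0|^2d\tilde\mu\le|m-\theta_0|^2+d\|A\|^2\le Ct^2$.

\emph{Part (ii).} The function $L(m+Az)$ is again a nonnegative polynomial of degree at most $q$. If no constant works, then after normalizing there are $\xi_i\in\Xi$ and such polynomials $G_i$ with
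\[
\int G_i\,d\phi=1,\qquad \xi_i(G_i\le1/i)\ge1/2 .
\]
The space of polynomials of degree at most $q$ is finite dimensional. So a subsequence of $G_i$ converges locally uniformly to a nonzero polynomial. This contradicts Lemma~\ref{lem:small}.

\emph{Part (iii).} We may assume that $L$ is not identically zero. Suppose the claim fails for some $\eta$. Then there are targets supported in $K$, with corresponding $(m_i,A_i,\xi_i)$ and medians $t_i$, such that $L_i(z)=L(m_i+A_iz)$ satisfies
\[
\xi_i(L_i\le t_i)\ge1/2,\qquad\phi(L_i>i\,t_i)>\eta .
\]
Since $\hat\mu$ is supported in $K$, part (i) shows that $(m_i,A_i)$ is bounded. Choose $R\ge R_0$ with $\phi(|z|>R)<\eta$. Then $\sup_{|z|\le R}L_i>i\,t_i$. Take the subsequence and constants $c_i$ of Lemma~\ref{lem:analytic}. The functions $L_i/c_i$ are uniformly bounded on the ball, so $t_i/c_i\to0$. This contradicts Lemma~\ref{lem:small}.

\emph{Part (iv).} Suppose the claim fails. Then there are targets $\mu_i$ supported in $K$ with medians tending to zero and $\tilde\mu_i(L>\delta)>\eta$. By part (i) and compactness, we may assume that $(m_i,A_i,\xi_i)\to(m,A,\xi)$, where $A$ may be singular. Then $\tilde\mu_i$ and $\hat\mu_i$ converge weakly to the laws of $m+Az$ under $\phi$ and under $\xi$. Put $Z=K\cap\{L=0\}$ and $G(z)=L(m+Az)$. The portmanteau theorem gives
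\[
\phi(G\ge\delta)\ge\eta,\qquad\xi\{m+Az\in Z\}\ge1/2 .
\]
In particular $G$ is not constant, so $A\ne0$. The range $W$ of $A$ has an adapted orthonormal basis of eigenvectors, and $G(z)=G(\Pi_Wz)$. Let $l=\dim W$.

Suppose that $l\le k+1$. The zero set of $G$ in $W$ has dimension at most $l-1$, and $\beta>\beta_k\ge\beta_{l-1}$. Lemma~\ref{lem:null} gives $\xi(G=0)=0$, a contradiction.

Suppose that $l>k+1$. Let $V$ be spanned by $k+1$ of the basis vectors of $W$. If $m+Az\in Z$, then $\Pi_Vz$ lies in $(A|_V)^{-1}\Pi_V(Z-m)$, a set of dimension at most $k$. Lemma~\ref{lem:null} again gives a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:pac}}

Take $C\ge1$ in Theorem~\ref{thm:transfer}(ii). Since $\hpi(L_n\ge\med L_n)\ge1/2$,
\[
\int\min(L_n,a_n)\,d\tpi\le C\min(\med L_n,a_n)\le2C\int\min(L_n,a_n)\,d\hpi .
\]
So the risk of $\tpi$ is at most $2Cc_0$ times that of $\hpi$. Apply \eqref{eq:pac} with $\ell_n=(1-\alpha)D_\alpha(\Pn,\Pz)$ and $\sigma=\rho=\rho_n$. By Jensen's inequality, $\int r_n\,d\rho_n$ has variance at most $n\epsilon_n$. By Chebyshev's inequality, it is at most $n\epsilon_n+\sqrt{n\epsilon_n/\eta}$ with probability at least $1-\eta$. A union bound finishes the proof. \qed

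\subsection{Proof of Proposition~\ref{prop:quad}}

For an exact minimizer, \eqref{eq:Xi} holds with $1$ in place of $e$, with equality at $\rho=\phi$. By \eqref{eq:tail} we may differentiate under the integral near $\rho=\phi$.

Taking $\rho=N(u,I)$ gives $\int e^{\beta\langle u,z\rangle}d\xi\le e^{\beta|u|^2/2}$. Hence $\xi$ has mean zero and covariance $\Sigma\preceq I/\beta$. Next take $\rho=N(0,(I-tU)^{-1})$ with $U$ symmetric and block diagonal. Differentiating at $t=0$ gives $\operatorname{tr}(U\Sigma)=\operatorname{tr}U$. So the diagonal blocks of $\Sigma$ are identity matrices, which proves the first claim.

Choose a unit vector $v_i$ in each block. The $b\times b$ matrix $(v_i^\top\Sigma v_l)$ has trace $b$ and eigenvalues at most $1/\beta$. Its smallest eigenvalue is therefore at least $\lambda=b-(b-1)/\beta\in(0,1]$. Every vector lies in the span of some such system, so $\Sigma\succeq\lambda I$. Write $L(m+Az)=c+\langle u,z\rangle+z^\top Uz$, where now $c\ge0$ and $U\succeq0$. Then
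\[
\int L\,d\hat\mu=c+\operatorname{tr}(U\Sigma)\ge\lambda(c+\operatorname{tr}U)=\lambda\int L\,d\tilde\mu ,
\]
and $1/\lambda$ is the stated constant. \qed

\subsection{Proof of Theorem~\ref{thm:markov}}\label{sec:proofmarkov}

\emph{Step 1: verifying \eqref{eq:exp}.} Let $H_x$ be the Hellinger distance between the laws of $(X_0,\dots,X_\tau)$ under $\theta$ and $\theta_0$, both started at $x$. For $t<\tau$, let $\lambda$ and $\lambda_0$ be the corresponding laws of $X_t$. By the triangle and data processing inequalities,
\[
H(\lambda_0\otimes p_{\theta_0},\lambda_0\otimes p_\theta)\le H(\lambda_0\otimes p_{\theta_0},\lambda\otimes p_\theta)+H(\lambda,\lambda_0)\le2H_x .
\]
Squaring and summing over $t$ gives $c_1L(\theta)\le4\tau H_x^2$ for $x\in B$.

Put $\alpha'=\min(\alpha,1-\alpha)$ and $\kappa=\alpha'c_1/(4\tau^2)$. The weighted arithmetic-geometric mean inequality gives $u^\alpha v^{1-\alpha}\le\alpha u+(1-\alpha)v-\alpha'(\sqrt u-\sqrt v)^2$ for $u,v\ge0$. Hence
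\[
\E\big[e^{-\alpha r_\tau(\theta,\theta_0)}\mid X_0=x\big]\le1-\alpha'H_x^2\le\exp\big(-\kappa\tau L(\theta)1_B(x)\big).
\]
Let $N_{n,i}$ be the part of $N_n$ that counts times $t\equiv i$ modulo $\tau$. Cut the path into stretches of length $\tau$ starting at these times, and condition successively. Each leftover step contributes a factor with conditional mean at most one. Thus $\E\exp(\kappa\tau N_{n,i}L-\alpha r_n)\le1$. Averaging over $i$ and using convexity of the exponential proves \eqref{eq:exp}, for every $\theta$, with $\ell_n=\kappa N_nL$.

\emph{Step 2: bounding \eqref{eq:pacmean}.} Let $h=h_0n^{-a}$, with $h_0$ small and fixed. Let $\sigma$ be uniform on the ball of radius $h$ about $\theta_0$, and let $\rho=N(\theta_0,h^2I)$. Then $\KL(\sigma,\rho)$ depends only on $d$. Admissibility gives $\KL(\sigma,\pi)\le ad\log n+C$. Assumption~\ref{ass:markov}(iii) bounds the first term of \eqref{eq:pacmean} by a constant. Since $\med L\le2\int L\,d\hpi$, we obtain
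\begin{equation}\label{eq:median}
\E[N_n\med L]\le C\log n,\qquad n\ge2 .
\end{equation}

\emph{Step 3: transfer.} By \eqref{eq:median}, $N_n\med L\le(2C/\eta)\log n$ with probability at least $1-\eta/2$. Theorem~\ref{thm:transfer}(iii), applied with $\eta/2$ and $K$ the support of $\pi$, gives part (i). Under the hypotheses of part (ii), \eqref{eq:median} shows that $\med L\to0$ in probability, and Theorem~\ref{thm:transfer}(iv) applies. Part (iii) follows from \eqref{eq:median} and Theorem~\ref{thm:transfer}(i). \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

Irreducibility gives $\sum_{t<s}P^t_{\theta_0}(x,y)>0$ for all $x,y$. Square roots and logarithms of the nonzero transition probabilities are analytic. So $L$ is analytic, and $|r_n|\le Cn|\theta-\theta_0|$ near $\theta_0$. This verifies Assumption~\ref{ass:markov}.

The lower bound in \eqref{eq:twosided} is Step 1 above, since $N_n=n-s+1$ is not random. For the upper bound,
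\[
D_\alpha(\Pn,\Pz)\le\KL(\Pn,\Pz)\le n\max_x\sum_{y:\,p_{\theta_0}(y|x)>0}\frac{(p_\theta(y|x)-p_{\theta_0}(y|x))^2}{p_{\theta_0}(y|x)}\le CnL(\theta).
\]

Now let $\alpha=1$, and put $\Delta_n=\sup_\theta(-r_n(\theta,\theta_0))\ge0$. Given $X_0$, group the paths by their transition counts. There are at most $(n+1)^{s^2}$ groups. Paths in one group have the same likelihood function, so the sum of their maximized likelihoods is at most one. Hence $\E e^{\Delta_n}\le(n+1)^{s^2}$, and $\E\Delta_n\le s^2\log(n+1)$.

Let $\kappa$ be the constant of Step 1 for the temperature $1/2$. Since $-r_n-\Delta_n/2\le-r_n/2$, condition \eqref{eq:exp} holds at $\alpha=1$ with $\ell_n=\kappa N_nL-\Delta_n/2$. Step 2 again gives \eqref{eq:median}, and Step 3 is unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:hmm}}

The stationary distribution of the hidden chain is a positive rational function of its transition probabilities. So $L$ is analytic. Comparing the probabilities of each hidden path and output gives $|r_n|\le Cn|\theta-\theta_0|$ near $\theta_0$.

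Let $l$ be the word length. The windows of $l$ consecutive pairs of hidden state and output form a Markov chain. Its $l$-step kernel satisfies a Doeblin minorization, with a constant that is uniform over $\theta_0$ and the compact support of $\pi$. For such a stationary chain, Hoeffding's inequality \cite{go} states that the average of a $[0,1]$-valued function over $n$ steps deviates from its mean by $t$ or more with probability at most $Ce^{-cnt^2}$. Here $c$ and $C$ depend only on $l$ and the minorization constant.

Fix $\theta$ in the support of $\pi$, and choose a word $w$ with $(P_\theta(w)-P_{\theta_0}(w))^2\ge cL(\theta)$. For $n\ge2l$, let $\mathcal A$ be the event that the observed frequency of $w$ is closer to $P_\theta(w)$ than to $P_{\theta_0}(w)$. By H\"older's and Hoeffding's inequalities,
\[
\E e^{-\alpha r_n}\le\Pz(\mathcal A)^{1-\alpha}+\Pn(\mathcal A^c)^\alpha\le Ce^{-cnL(\theta)} .
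\]
Since $L$ is bounded, the resulting estimate also holds for $n<2l$ with a larger $C$. So \eqref{eq:exp} holds with $\ell_n=cnL-\log C$. Steps 2 and 3 of Section~\ref{sec:proofmarkov} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Each transition reveals whether a birth was attempted. The number $U_n$ of attempts is binomial with parameters $n$ and $g(\Lambda(\theta_0))$. Let $w_n$ be the probability density on $[d,2d]$ proportional to
\[
\big(g(u)^{U_n}(1-g(u))^{n-U_n}\big)^{\alpha(1-\beta)} .
\]
Up to a factor that does not depend on $\rho$, the integral $\int\rho^\beta\pi_{n,\alpha}^{1-\beta}$ equals
\[
J_n(\rho)=\int_Q\rho(\theta)^\beta w_n(\Lambda(\theta))\,d\theta .
\]
Write $\tpi=N(m_n,A_n^2)$. By Theorem~\ref{thm:transfer}(i), $|m_n|+\|A_n\|\le C$. Let $v$ be the density of the image under $\Lambda$ of Lebesgue measure on $Q$. It is the $d$-fold convolution of $u^{-1}1_{[1,2]}(u)$, so it is bounded below on compact subsets of $(d,2d)$. Comparing $\tpi$ with $\phi\in\F_b$ gives
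\begin{equation}\label{eq:Jlower}
J_n(\tpi)\ge e^{-1}J_n(\phi)\ge c\int w_n(u)v(u)\,du .
\end{equation}

For an upper bound, let $\rho=N(m,A^2)\in\F_b$. For $l\ge0$, let $K^{(l)}$ be the set of $\theta\in Q$ for which every block of $A^{-1}(\theta-m)$ has norm at most $l+1$. It is a product of compact convex sets, of volume at most $C(l+1)^d\det A$. Its image under $\Lambda$ lies in an interval $I_l$ of length at most $C(l+1)\|A\|$. On $Q$,
\[
\rho^\beta\le(\det A)^{-\beta}\sum_{l\ge0}e^{-\beta l^2/2}1_{K^{(l)}} .
\]
Applying Lemma~\ref{lem:shell} to $w_n1_{I_l}$ gives
\begin{equation}\label{eq:Jupper}
J_n(\rho)\le C(\det A)^{\beta_*-\beta}\sum_{l\ge0}(l+1)^de^{-\beta l^2/2}\int_{I_l}w_n(u)\,du .
\end{equation}
The constants in \eqref{eq:Jlower} and \eqref{eq:Jupper} depend only on $d$ and $\beta$.

\emph{Part (i).} The function $g$ is strictly increasing, and $U_n/n\to g(\Lambda(\theta_0))$ almost surely. So the normalized log-likelihood converges uniformly on $[d,2d]$ to a continuous function whose only maximum is at $\Lambda(\theta_0)\in(d,2d)$. Hence $w_n$ concentrates at that point, and \eqref{eq:Jlower} is eventually at least a nonrandom positive constant. By \eqref{eq:Jupper}, $J_n(\tpi)\le C(\det A_n)^{\beta_*-\beta}$. Thus $\det A_n\ge c$ for large $n$. Together with $\|A_n\|\le C$, this bounds all eigenvalues from below.

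\emph{Part (ii).} Now $w_n$ has period $1/M$ on $[d,2d]$, whatever the data. It gives mass $1/d$ to $[d+\frac12,d+\frac32]\subset(d,2d)$. So \eqref{eq:Jlower} is at least some $c_2>0$ that does not depend on $M$. It gives mass at most $|I|+1/M$ to any interval $I$. If $\|A\|\le a\le1$, then $(\det A)^{\beta_*-\beta}\le1$, and \eqref{eq:Jupper} gives $J_n(\rho)\le C_2(a+1/M)$. Choose $a$ and $M$ with $C_2(a+1/M)<c_2$. Then $\|A_n\|>a$.

\emph{The last assertion.} In both cases $\tpi$ eventually lies in the weakly compact set $\mathcal G$ of possibly degenerate Gaussians $N(m,A^2)$ with $|m|\le C$ and $c\le\|A\|\le C$. The set $\{L=0\}$ is a countable union of level sets of $\Lambda$. Since $\Lambda$ is strictly convex, each level set meets each line in at most two points. By Fubini's theorem, every member of $\mathcal G$ gives $\{L=0\}$ mass zero. The functions $\rho\mapsto\rho(L\le\delta)$ are upper semicontinuous on $\mathcal G$ and decrease to zero as $\delta\downarrow0$. By Dini's theorem they do so uniformly. \qed

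\subsection{Proof of Proposition~\ref{prop:smooth}}

Let $\mu=\pi_{n,\alpha}$ and $\Gamma_n=\sup\mu$. Since $r_n=0$ on $[-1,0]$, we have $\log\Gamma_n\le\sup_\theta(-r_n)$. Maximizing over all birth probabilities bounds this by $\frac{16}{3}n(U_n/n-\frac14)^2$, which has mean one. So $\Gamma_n\le e^2$ with probability at least $1/2$.

Write $\tpi=N(m,A^2)$. Since $\mu$ is supported in $[-1,1]$,
\[
c\,\Gamma_n^{-\beta}\le\int\phi^\beta\mu^{1-\beta}\le e\int\tpi^\beta\mu^{1-\beta}\le C(\Gamma_nA)^{1-\beta}.
\]
Hence $A\ge c$ when $\Gamma_n\le e^2$. Theorem~\ref{thm:transfer}(i) gives $|m|\le C$, so $\tpi(\theta>1)\ge c$ on this event. \qed

\subsection{Proof of Theorem~\ref{thm:flow}}

The $i$th coordinate of a map in $\mathcal T_j$ has weighted degree at most $j^{i-1}$. Hence $\mathcal T_j$ is closed under composition, and its members have ordinary degree at most $j^{d-1}$. Let $\tilde\mu$ be the law of $T(Z)$, and let $\xi$ be the law of $T^{-1}(\theta)$ under $\hat\mu$. Comparing $T$ with $T\circ T'$ for $T'\in\mathcal T_j$, as in Lemma~\ref{lem:box}, gives \eqref{eq:Xi} for all $\rho\in\F^{(j)}$. The set of measures with this property satisfies \eqref{eq:tail} and is weakly compact.

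The function $L\circ T$ is a polynomial of degree at most $qj^{d-1}$. So the proofs of Lemma~\ref{lem:small}, Theorem~\ref{thm:transfer}(ii) and Corollary~\ref{cor:pac} apply once we show that no measure $\xi$ in this set charges the zeros of a nonzero polynomial $G$.

Let $z_i$ be the last variable on which $G$ depends. At a zero of $G$, either the leading coefficient in $z_i$ vanishes, or $\partial_i^lG=0\ne\partial_i^{l+1}G$ for some $l\ge0$. The leading coefficient is a nonzero polynomial in the earlier variables. By induction and the implicit function theorem, the zero set is covered by countably many sets
\[
\{z:\ z_{<i}\in I,\ z_i=\psi(z_{<i})\},\qquad1\le i\le d,
\]
where $z_{<i}=(z_1,\dots,z_{i-1})$, $I$ is a compact cube and $\psi$ is smooth.

Split $I$ into $O(h^{-(i-1)})$ cubes of side $h$. For one of them, with center $x$, let $R$ be the Taylor polynomial of $\psi$ of degree $j$ at $x$. Define $T'$ by
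\[
T'(z)_{<i}=x+hz_{<i},\qquad T'(z)_i=R(x+hz_{<i})+h^{j+1}z_i,\qquad T'(z)_l=z_l\quad(l>i).
\]
Then $T'\in\mathcal T_j$, and its Jacobian determinant is $h^{i+j}$. On the part of our set above the small cube, the first $i$ coordinates of $T'^{-1}$ are bounded uniformly in $h$. So the density $\rho$ of $T'(Z)$ satisfies $\rho/\phi\ge ch^{-(i+j)}$ there. By \eqref{eq:Xi}, that part has $\xi$-mass at most $Ch^{\beta(i+j)}$. The whole set thus has mass at most $Ch^{\beta(i+j)-(i-1)}$. This tends to zero with $h$, because $\beta>(d-1)/(d+j)\ge(i-1)/(i+j)$. \qed

\end{document}
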